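\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nodes}{\mathcal{K}}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\cum}[1]{\overline{#1}}

\begin{document}

\title{The Capacity Region of a Quantum Switch:\\ A Short Sample-Path Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum switch serves randomly arriving entanglement requests by swapping the entangled pairs that it shares with end nodes. Dai, Rinaldi, and Towsley determined the capacity region of such a switch with unlimited memory, no decoherence, and stationary ergodic requests. We give a short proof of their theorem, valid for any limit on the number of swaps per time slot. Both directions follow from one formula for the backlog, and the only limit theorems used are the strong law of large numbers and the ergodic theorem. Outside the region, the backlog grows linearly under every protocol. In its interior, a periodic timetable makes the backlog eventually zero with probability one. For interior rates and no limit on swaps, the same method proves that the stationary and on-demand protocols of those authors are stable without any tail assumption on the requests, and it recovers their zero-latency theorems under their tail assumption.
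\end{abstract}

\begin{IEEEkeywords}
quantum switch, capacity region, sample-path analysis
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Applications of quantum networks, from teleportation to key distribution, consume entanglement shared by distant users. In a star network, this entanglement is supplied by a quantum switch at the center. The switch builds up Einstein-Podolsky-Rosen (EPR) pairs with each end node and joins them, two at a time, by entanglement swapping. Link generation, swapping, and demand are all random, and different requests compete for the same links. Which request rates can the switch sustain?

Dai, Rinaldi, and Towsley answered this question for a switch with unlimited memory and no decoherence \cite[Theorem~1]{DRT}; see also \cite{DRTconf}. The capacity region is a polytope, with one constraint for each link and one for the swapping hardware. Their proof of sufficiency passes through an auxiliary protocol that discards EPR pairs, a multi-step quadratic Lyapunov drift bound, and a criterion that converts drift into stability. Their proof of necessity selects times of small backlog, builds approximate flows on an intersection of typical events, and concludes by compactness.

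These steps can be avoided because service in this model can be stored. An end-to-end pair that is not needed now waits for a later request, so the backlog depends only on total demand and total production. A switch that produces faster than requests arrive eventually gets ahead of them and stays ahead. The same is true one level down, where the links get ahead of the swaps. It is therefore enough to compare rates. Our contributions are the following.
\begin{itemize}
\item We prove the capacity theorem in four short steps (Section~\ref{sec:capacity}), with no Lyapunov function, concentration bound, or compactness argument. The requests need only be stationary and ergodic with finite mean.
\item We treat a finite limit on the swaps per slot explicitly. The sufficiency proofs in \cite{DRT} are written for the case of no limit.
\item For interior rates and no limit on swaps, we use the same method to reprove the other four theorems of \cite{DRT}, which concern particular protocols. The stability of on-demand protocols turns out not to need the tail condition imposed there as Assumption~1. The capacity theorem does not depend on this part.
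\end{itemize}

\section{Background}

An EPR pair is a maximally entangled state of two qubits. We call it a \emph{link pair} when it is shared by the switch and an end node, and an \emph{end-to-end pair} when it is shared by two end nodes. A swap for nodes $i$ and $j$ uses up one link pair of each. If the swap succeeds, it leaves an end-to-end pair between $i$ and $j$, and otherwise it leaves nothing. The switch learns the outcome of every generation attempt and every swap. No other physics enters the analysis.

\section{Related Work}

The closest work is \cite{DRT}, from which we take the model, the capacity theorem, and the protocols of Sections~\ref{sec:stat} and~\ref{sec:od}. The identity expressing backlog as the positive part of demand minus production appears there, in the proofs of necessity and of zero latency. So does the idea that on-demand protocols rarely run short of link pairs. Our observation is that, once read along sample paths, the identity settles both directions of the capacity theorem. No result of \cite{DRT} is used as an input.

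Two further ideas are borrowed. Following a fixed plan, skipping the actions that cannot be afforded, and noting that only finitely many are skipped is the \emph{best-effort-transmit} argument of Ozel and Ulukus for energy-harvesting transmitters \cite{OU}. Here link pairs take the place of energy. Proving instability by comparing long-run arrival and service rates is standard in queueing theory \cite[Ch.~2]{Neely}.

Other studies of switch capacity use different models. Valls, Promponas, and Tassiulas \cite{VPT} treat a switch without decoherence by a dual gradient method with admission control, for bounded i.i.d.\ requests and at most one service per node per slot. Vasantam and Towsley \cite{VT} analyze Max-Weight scheduling when link pairs last one slot. For random lifetimes, Zubeldia, Jhunjhunwala, and Maguluri \cite{ZJM} study small topologies by drift and fluid-limit methods, and Srikant \cite{Srikant} analyzes randomized schedules obtained from a linear program. Our argument relies on lossless storage and does not apply when qubits expire.

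\section{System Model}

The switch is node $0$, and the end nodes form the set $\Nodes=\{1,\dots,K\}$ with $K\ge2$. Let $\Pairs$ be the set of unordered pairs $e=\{i,j\}$ of distinct end nodes. For any sequence $X(t)$ indexed by the slots $t=0,1,\dots$, we write
\[
\cum{X}(t)=\sum_{\tau=0}^{t-1}X(\tau),
\]
and we put $[x]^+=\max\{x,0\}$. There are three sources of randomness.

\emph{Entanglement Generation:} In slot $t$, node $j$ gains $C_{0j}(t)$ link pairs. For each $j$, these are i.i.d.\ Bernoulli variables with mean $p_j$.

\emph{Entanglement Swapping:} The switch attempts $F_e(t)$ swaps for $e$ in slot $t$, of which $\mu_e(t)$ succeed. Each attempt succeeds with probability $q$, independently of the other attempts in the slot and of everything that precedes it, including that slot's arrivals and decisions.

\emph{Entanglement Request:} In slot $t$, there are $A_e(t)$ new requests for $e$. Each sequence $A_e(\cdot)$ is stationary and ergodic with finite mean $\lambda_e$, and $\lam=(\lambda_e)_{e\in\Pairs}$. The model of \cite{DRT} also assumes independence between streams and bounded conditional second moments. We need neither.

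\subsection{System Dynamics}

At the start of slot $t$, let $E_{0j}(t)$ be the number of stored link pairs of node $j$, let $E_e(t)$ be the number of stored end-to-end pairs for $e$, and let $U_e(t)$ be the number of waiting requests for $e$. All are zero at $t=0$, and
\begin{align}
U_e(t+1)&=[U_e(t)-E_e(t)+A_e(t)-\mu_e(t)]^+,\label{eq:U}\\
E_e(t+1)&=[E_e(t)-U_e(t)-A_e(t)+\mu_e(t)]^+,\label{eq:E}\\
E_{0j}(t)&=\cum{C}_{0j}(t)-\sum_{e\ni j}\cum{F}_e(t).\label{eq:link}
\end{align}
A protocol is a causal, possibly randomized, rule for choosing the nonnegative integers $F_e(t)$. It may use only link pairs that exist, and it may attempt at most $W$ swaps per slot:
\begin{align}
\sum_{e\ni j}F_e(t)&\le E_{0j}(t)+C_{0j}(t),\quad j\in\Nodes,\label{eq:stock}\\
\sum_{e\in\Pairs}F_e(t)&\le W.\label{eq:W}
\end{align}
Constraint \eqref{eq:stock} says exactly that $E_{0j}(t+1)\ge0$. Forbidding swaps in slot $0$, as \cite{DRT} does, affects none of our arguments. The limit $W$ is an integer or $\infty$, and we take $p_j$, $q$, and $W$ to be positive.\footnote{This loses no generality in the capacity theorem. The proof of necessity applies to zero values as well. If $q=0$ or $W=0$, the region is $\{\bm 0\}$, and zero rates mean that no requests arrive, almost surely. If $p_j=0$, every rate vector in the region vanishes on the pairs containing $j$, so node $j$ can be deleted.}

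\subsection{Stability and Capacity Region}

The following definitions are those of \cite{DRT}. Let
\[
g_e(V)=\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\Prob[U_e(\tau)>V].
\]

\begin{definition}
The switch is \emph{stable} when $\lim_{V\to\infty}g_e(V)=0$ for every $e\in\Pairs$.
\end{definition}

\begin{definition}
The \emph{capacity region} is the closure of the set of rate vectors for which some protocol makes the switch stable.
\end{definition}

\begin{theorem}[Capacity Region \cite{DRT}]\label{thm:capacity}
The capacity region is the set $\Lam$ of all $\lam\ge\bm 0$ for which there are numbers $f_e\ge0$ with
\[
\sum_{e\ni j}f_e\le p_j\quad(j\in\Nodes),\qquad
\sum_{e\in\Pairs}f_e\le W,\qquad
\lambda_e\le qf_e\quad(e\in\Pairs).
\]
\end{theorem}

The smallest possible choice is $f_e=\lambda_e/q$. Hence $\Lam$ is the closed set of all $\lam\ge\bm 0$ such that
\begin{equation}\label{eq:region}
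\sum_{e\ni j}\lambda_e\le qp_j\quad(j\in\Nodes),\qquad
\sum_{e\in\Pairs}\lambda_e\le qW.
\end{equation}
We call $\lam\ge\bm 0$ \emph{strictly feasible} if all inequalities in \eqref{eq:region} are strict. Every interior point of $\Lam$ is strictly feasible.

\section{Protocol Design}

Only the first protocol below is needed for Theorem~\ref{thm:capacity}. The others are from \cite{DRT} and are defined, as they are there, for $W=\infty$.

\subsection{Timetable Protocol}\label{sec:timetable}

Let $\lam$ be strictly feasible. Choose rational numbers $f_e$ slightly larger than $\lambda_e/q$, so that
\begin{equation}\label{eq:flows}
qf_e>\lambda_e,\qquad \sum_{e\ni j}f_e<p_j,\qquad \sum_{e\in\Pairs}f_e\le W
\end{equation}
for all $e$ and $j$. Let $L$ be a common denominator, and make a list containing $Lf_e$ swaps for each $e$. The list has at most $LW$ entries, so it can be spread over $L$ slots with at most $W$ in each. Repeat these $L$ slots forever, and let $G_e(t)$ be the number of swaps planned for $e$ in slot $t$. Then $\cum{G}_e(t)=f_et+O(1)$.

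\emph{Timetable Protocol:} In slot $t$, set $F_e(t)=G_e(t)$ for all $e$ if this satisfies \eqref{eq:stock}. Otherwise, skip the slot.

Both \eqref{eq:stock} and \eqref{eq:W} hold by construction.

\subsection{Stationary Protocol}\label{sec:stat}

Choose numbers $f_e$ with $qf_e>\lambda_e$ and $\sum_{e\ni j}f_e\le p_j$. Each new link pair of node $j$ independently receives the label $e\ni j$ with probability $f_e/p_j$, and no label with the remaining probability. A swap for $e$ is attempted as soon as both of its nodes have a link pair labelled $e$. Thus
\begin{equation}\label{eq:stat}
\cum{F}_e(t)=\min_{j\in e}\cum{X}_{e,j}(t),
\end{equation}
where $X_{e,j}(t)$ indicates that node $j$ gains a link pair labelled $e$ in slot $t$. Each sequence $X_{e,j}(\cdot)$ is i.i.d.\ Bernoulli with mean $f_e$.

\subsection{On-demand Protocols}\label{sec:od}

An on-demand protocol aims at one attempt per outstanding request. Its target for $e$ is $R_e(t)=U_e(t)+A_e(t)$, and it may make any decision that satisfies \eqref{eq:stock} and, for every $e$,
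\begin{equation}\label{eq:od}
F_e(t)\le R_e(t),\quad\text{with equality if }E_{0j}(t+1)>0\text{ for both }j\in e.
\end{equation}

\section{Stability Analysis}

Throughout this section, $o(t)$ denotes a possibly random term whose ratio to $t$ tends to zero almost surely (a.s.). The ergodic theorem and the strong law of large numbers give
\begin{equation}\label{eq:lln}
\cum{A}_e(t)=\lambda_et+o(t),\qquad \cum{C}_{0j}(t)=p_jt+o(t).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:capacity}}\label{sec:capacity}

\textbf{Step 1}: Express the backlog through the number of attempts.

\begin{lemma}\label{lem:backlog}
Under every protocol, $U_e(t)=[\cum{A}_e(t)-\cum{\mu}_e(t)]^+$ and $\cum{\mu}_e(t)=q\cum{F}_e(t)+o(t)$. Consequently,
\begin{equation}\label{eq:key}
U_e(t)=\big[\lambda_et-q\cum{F}_e(t)+o(t)\big]^+.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The right-hand sides of \eqref{eq:U} and \eqref{eq:E} are the positive and negative parts of the same number. By induction, $U_e(t)$ and $E_e(t)$ are the positive and negative parts of $\cum{A}_e(t)-\cum{\mu}_e(t)$.

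List the outcomes of the successive attempts for $e$, and continue the list with fresh Bernoulli$(q)$ variables if the attempts stop. Each entry is a success with probability $q$ given the earlier entries, so the list is i.i.d. Let $S_e(n)$ be the number of successes among its first $n$ entries. Then $\cum{\mu}_e(t)=S_e(\cum{F}_e(t))$, and $\cum{F}_e(t)\le\cum{C}_{0j}(t)\le t$ for $j\in e$. Therefore
\begin{equation}\label{eq:D}
\big|\cum{\mu}_e(t)-q\cum{F}_e(t)\big|\le D_e(t):=\max_{0\le n\le t}|S_e(n)-qn|.
\end{equation}
By the strong law, $S_e(n)-qn=o(n)$, and so $D_e(t)=o(t)$. Now \eqref{eq:lln} gives \eqref{eq:key}.
\end{IEEEproof}

\textbf{Step 2}: Show that no protocol is stable if $\lam\notin\Lam$.

Some inequality in \eqref{eq:region} fails. That is, $\sum_{e\in\mathcal J}\lambda_e>qb$, where either $\mathcal J=\{e:e\ni j\}$ and $b=p_j$, or $\mathcal J=\Pairs$ and $b=W<\infty$. In both cases $\sum_{e\in\mathcal J}\cum{F}_e(t)\le bt+o(t)$, because this sum is at most $\cum{C}_{0j}(t)$ in the first case and at most $Wt$ in the second. By \eqref{eq:key},
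\[
\sum_{e\in\mathcal J}U_e(t)\ge\Big(\sum_{e\in\mathcal J}\lambda_e-qb\Big)t+o(t)\longrightarrow\infty\quad\text{a.s.}
\]
For every $V$, it follows that $\sum_e\Prob[U_e(t)>V]\ge\Prob[\max_eU_e(t)>V]\to1$. Hence $\sum_eg_e(V)\ge1$ for every $V$, and the switch is not stable.

\textbf{Step 3}: Show that the timetable protocol is stable if $\lam$ is strictly feasible.

The protocol never exceeds its plan, so $\cum{F}_e\le\cum{G}_e$. By \eqref{eq:link}, \eqref{eq:flows}, and \eqref{eq:lln}, for every $j$,
\begin{align*}
E_{0j}(t)+C_{0j}(t)-\sum_{e\ni j}G_e(t)
&\ge\cum{C}_{0j}(t+1)-\sum_{e\ni j}\cum{G}_e(t+1)\\
&=\Big(p_j-\sum_{e\ni j}f_e\Big)t+o(t)\longrightarrow\infty\quad\text{a.s.}
\end{align*}
Thus only finitely many slots are skipped a.s., and $\cum{F}_e(t)=f_et+o(t)$. Since $qf_e>\lambda_e$, formula \eqref{eq:key} shows that a.s.
\[
U_e(t)=\big[(\lambda_e-qf_e)t+o(t)\big]^+=0\quad\text{for all large }t.
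\]
Hence $\Prob[U_e(t)>0]\to0$, so $g_e(V)=0$ for all $V\ge0$, and the switch is stable.

\textbf{Step 4}: Take closures.

By Step~2, the capacity region lies in the closed set $\Lam$. Conversely, if $\lam\in\Lam$ and $0<\theta<1$, then $\theta\lam$ is strictly feasible and can be stabilized by Step~3. Letting $\theta\to1$ shows that $\lam$ is in the capacity region. This proves Theorem~\ref{thm:capacity}.\hfill$\blacksquare$

\medskip
\emph{Remark:} The requests entered only through \eqref{eq:lln}. The drift argument in \cite{DRT} uses a block length over which the conditional mean request rate is close to $\lambda_e$ for \emph{every} history, and ergodicity alone does not provide one. For example, take a stationary sequence of alternating runs of ones and zeros, with i.i.d.\ run lengths $\ell$ satisfying $\Prob[\ell\ge n]=n^{-2}$. It is ergodic with rate $1/2$, and its first $n$ terms are all ones with probability asymptotic to $c/n$ for some $c>0$. After a long enough run of ones, the next block of any fixed length is therefore all ones with conditional probability near one. The proof above covers such requests.

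\subsection{Stationary Protocol}

By \eqref{eq:stat} and the strong law, the stationary protocol also has $\cum{F}_e(t)=f_et+o(t)$ with $qf_e>\lambda_e$. The end of Step~3 applies unchanged and gives the following form of \cite[Theorem~2]{DRT}.

\begin{theorem}\label{thm:stat}
Let $W=\infty$ and let $\lam$ be strictly feasible. Under the stationary protocol, the switch is stable, and a.s.\ all backlogs are zero from some time on.
\end{theorem}

\subsection{On-demand Protocols}

Let $\lam$ be strictly feasible. An on-demand protocol never produces ahead of demand, so its backlog need not vanish. We show in two steps that the backlog stays small.

\textbf{Step 1}: Show that the targets are eventually always met.

Since $\mu_e(t)\le F_e(t)\le U_e(t)+A_e(t)$, induction in \eqref{eq:E} gives $E_e(t)=0$ for all $t$. Hence $\cum{\mu}_e(t)\le\cum{A}_e(t)$, and Lemma~\ref{lem:backlog} gives $q\cum{F}_e(t)\le\lambda_et+o(t)$. By \eqref{eq:link},
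\[
E_{0j}(t)\ge\Big(p_j-\frac1q\sum_{e\ni j}\lambda_e\Big)t+o(t)\longrightarrow\infty\quad\text{a.s.}
\]
By \eqref{eq:od}, there is an a.s.\ finite random time $T$ such that $F_e(t)=R_e(t)$ for all $e$ and all $t\ge T$.

\textbf{Step 2}: Bound the backlog while the targets are met.

Fix $e$ and a deterministic slot $s$. For $t\ge s$, let $I_t$ be the indicator that $F_e(\tau)=R_e(\tau)$ for all $s\le\tau<t$, and put $u_t=\Ex[U_e(t)I_t]$. We have $U_e(t+1)=R_e(t)-\mu_e(t)$ and $I_{t+1}\le I_t$. Moreover, $I_{t+1}$ is determined before the swap outcomes of slot $t$. Therefore
\[
u_{t+1}=(1-q)\,\Ex[R_e(t)I_{t+1}]\le(1-q)(u_t+\lambda_e).
\]
Since $u_s\le\lambda_es<\infty$, we obtain $\limsup_tu_t\le(1-q)\lambda_e/q$. On the event $\{T\le s\}$ we have $I_t=1$, so Markov's inequality gives
\[
\Prob[U_e(t)>V]\le\Prob[T>s]+u_t/V,\qquad V>0.
\]
Letting $t\to\infty$ and then $s\to\infty$ yields \cite[Theorem~3]{DRT} without its Assumption~1.

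\begin{theorem}\label{thm:od}
Let $W=\infty$ and let $\lam$ be strictly feasible. Under every on-demand protocol, the switch is stable, and
\[
g_e(V)\le\frac{(1-q)\lambda_e}{qV}\qquad\text{for all }e\in\Pairs\text{ and }V>0.
\]
\end{theorem}

\section{Zero Average Latency}

The criterion for zero average latency in \cite{DRT} is that the time average of $\Ex[U_e(t)]$ tend to zero for every $e$. To pass from sample paths to expectations, we use the tail condition called Assumption~2 there. Let $B_t(\epsilon)$ be the event that $\cum{A}_{e'}(t)>(\lambda_{e'}+\epsilon)t$ for some $e'\in\Pairs$. The condition is
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}\Ex\big[\cum{A}_e(t)\mathbf 1_{B_t(\epsilon)}\big]=0
\qquad\text{for all }e\in\Pairs\text{ and }\epsilon>0.
\end{equation}

\subsection{Virtual Requests}

Fix $\alpha\in(1/2,1)$, and let $H_e(t)=\cum{A}_e(t)+\lceil t^\alpha\rceil$ count the real requests together with $\lceil t^\alpha\rceil$ virtual ones. An \emph{on-demand protocol with virtual requests} \cite{DRT} obeys \eqref{eq:stock} and \eqref{eq:od} with the target
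\begin{equation}\label{eq:virtual}
R_e(t)=\Big\lceil\frac1q\big[H_e(t+1)-\cum{\mu}_e(t)\big]^+\Big\rceil.
\end{equation}
The positive part makes explicit that a negative target calls for no swaps.

\subsection{Zero Average Latency of Both Protocols}

\begin{lemma}\label{lem:typical}
Let $W=\infty$ and let $\lam$ be strictly feasible. Under the stationary protocol or any on-demand protocol with virtual requests, there are constants $\epsilon>0$ and $t_0$, and events $\Gamma_t$ with $\Prob[\Gamma_t^c]=O(t^{-2})$, such that $U_e(t)=0$ on $\Gamma_t\setminus B_t(\epsilon)$ for all $e$ and all $t\ge t_0$.
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

By \eqref{eq:lln} and the Borel--Cantelli lemma, a.s.\ only finitely many of the events $B_t(\epsilon)$ and $\Gamma_t^c$ occur. Also, $U_e(t)\le\cum{A}_e(t)$, so for $t\ge t_0$,
\[
\Ex[U_e(t)]\le\Ex\big[\cum{A}_e(t)\mathbf 1_{B_t(\epsilon)}\big]+(\lambda_e+\epsilon)\,t\,\Prob[\Gamma_t^c].
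\]
Under \eqref{eq:tail}, both terms tend to zero. We have obtained the following result, which contains \cite[Theorems~4 and~5]{DRT}.

\begin{theorem}\label{thm:latency}
Let $W=\infty$ and let $\lam$ be strictly feasible. Under the stationary protocol or any on-demand protocol with virtual requests, a.s.\ all backlogs are zero from some time on. If \eqref{eq:tail} holds, then also $\Ex[U_e(t)]\to0$ for every $e$, so the average latency is zero.
\end{theorem}

\section{Conclusion}

With unlimited memory and no decoherence, the capacity region of a quantum switch follows from two comparisons of rates: link generation against swaps, and successful swaps against requests. A periodic timetable stabilizes every strictly feasible rate vector, whatever the limit on swaps per slot. When there is no such limit, the same comparisons explain the behavior of the stationary and on-demand protocols.

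The stability proofs work because the stock of stored pairs grows without bound. With finite memory or finite lifetimes, surplus production is lost and Lemma~\ref{lem:backlog} no longer holds, so those models call for other methods.

\appendices
\section{Proof of Lemma~\ref{lem:typical}}

Hoeffding's inequality \cite{Hoeffding} states that a binomial variable $Z$ with $n\ge1$ trials satisfies $\Prob[|Z-\Ex Z|\ge x]\le2\exp(-2x^2/n)$ for $x>0$. A union bound over $n\le t$ gives $\Prob[D_e(t)\ge x]\le2t\exp(-2x^2/t)$. Since $\alpha>1/2$, these two bounds show that $\Prob[\Gamma_t^c]=O(t^{-2})$ for both choices of $\Gamma_t$ below. By Lemma~\ref{lem:backlog}, it remains to check that $\cum{\mu}_e(t)\ge\cum{A}_e(t)$ on $\Gamma_t\setminus B_t(\epsilon)$.

\emph{Stationary Protocol:} Let $\epsilon=\frac13\min_e(qf_e-\lambda_e)$. Let $\Gamma_t$ be the event that $\cum{X}_{e,j}(t)\ge(f_e-\epsilon)t$ and $D_e(t)\le\epsilon t$ for all $e$ and $j\in e$. On $\Gamma_t\setminus B_t(\epsilon)$, \eqref{eq:stat} and \eqref{eq:D} give
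\[
\cum{\mu}_e(t)\ge q(f_e-\epsilon)t-\epsilon t\ge(\lambda_e+\epsilon)t\ge\cum{A}_e(t).
\]

\emph{Virtual Requests:} Choose $\epsilon>0$ such that $\sum_{e\ni j}(\lambda_e+2\epsilon)<q(p_j-\epsilon)$ for all $j$. Let $\Gamma_t$ be the event that $\cum{C}_{0j}(t)\ge(p_j-\epsilon)t$ and $D_e(t)\le t^\alpha/2$ for all $j$ and $e$. On every sample path,
\begin{equation}\label{eq:attempts}
q\cum{F}_e(t)\le H_e(t)+D_e(t)+1.
\end{equation}
This is clear if $\cum{F}_e(t)=0$. Otherwise, let $s<t$ be the last slot with $F_e(s)>0$. Then $R_e(s)>0$, so \eqref{eq:od} and \eqref{eq:virtual} give $qF_e(s)\le H_e(s+1)-\cum{\mu}_e(s)+1$. Adding $q\cum{F}_e(s)\le\cum{\mu}_e(s)+D_e(s)$ proves \eqref{eq:attempts}, because $H_e$ and $D_e$ are nondecreasing.

Take $t_0\ge2$ such that $\frac32t^\alpha+2\le\epsilon t$ for all $t\ge t_0$, and work on $\Gamma_t\setminus B_t(\epsilon)$ for such a $t$. By \eqref{eq:attempts}, $q\cum{F}_e(t)\le(\lambda_e+2\epsilon)t$ for all $e$. By \eqref{eq:link} and the choice of $\epsilon$, every $E_{0j}(t)$ is positive. Hence \eqref{eq:od} forces $F_e(t-1)=R_e(t-1)$, and so $qF_e(t-1)\ge H_e(t)-\cum{\mu}_e(t-1)$. Applying \eqref{eq:D} at times $t$ and $t-1$, we conclude that
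\[
\cum{\mu}_e(t)\ge q\cum{F}_e(t-1)+qF_e(t-1)-D_e(t)\ge H_e(t)-2D_e(t)\ge\cum{A}_e(t).
\]
This proves the lemma.\hfill$\blacksquare$

\end{document}
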